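\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfLambda}{\boldsymbol{\Lambda}}
\newcommand{\bfPsi}{\boldsymbol{\Psi}}
\newcommand{\Id}{\mathbf{Id}}
\DeclareMathOperator{\tr}{trace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Posterior Variance under Random Exploration: An Elementary Proof}
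\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Salgia, Vakili and Zhao on Gaussian process
prediction from $n$ i.i.d.\ query points. It bounds the largest posterior
variance by $\cO(\tau\gamma_{n,\tau}/n)$ under noisy feedback and by
$\tilde{\cO}(n^{1-\beta})$ under noise-free feedback. We give a short proof in
which Markov's inequality is the only tail bound. The main step expands an
operator exponential into words and averages out the letters that occur once.
It works directly in infinite dimension, without splitting the spectrum and
without invoking a matrix concentration theorem or the trace inequalities
behind such theorems. We recover the noisy bound with its original constant and
save a logarithmic factor in the noise-free bound.
\end{abstract}

\section{Introduction}

\subsection{Random Exploration for GP Models}

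In Bayesian optimization with a Gaussian process (GP) model, the posterior
variance sets the width of the confidence interval at each point. An
exploration rule is therefore judged by how fast it reduces the largest
posterior variance over the domain. The greedy rule queries a maximizer of the
variance, which requires a non-convex search at every step. A much cheaper rule
draws the queries independently from a fixed distribution.

\citet[Theorem 3.1]{SVZ} showed that the cheaper rule is essentially as good.
For kernels with bounded eigenfunctions and eigenvalues $\cO(j^{-\beta})$, the
largest variance after $n$ random queries is $\cO(\tau\gamma_{n,\tau}/n)$,
where $\tau$ is the noise variance and $\gamma_{n,\tau}$ is the maximal
information gain. Without noise it is $\tilde{\cO}(n^{1-\beta})$. This theorem
is the foundation of their paper and the subject of ours. They go on to apply
it, under further assumptions on level sets, to the regret of a
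domain-shrinking algorithm. We do not revisit that application.

\subsection{Main Results}

We prove both parts of the theorem under the original hypotheses, with explicit
constants. A single event of probability $1-\delta$ covers all large sample
sizes and all noise levels above an explicit threshold.

The difficulty is to show that the regularized sample covariance operator is at
least half its mean when $n$ exceeds the effective dimension by only a
logarithmic factor. We derive this from the following inequality, valid for
independent operators with $0\preceq\bfA_i\preceq\theta\,\Id$ and
$\E\bfA_i=\mu\,\Id$:
\[
  \bigl\|\E\, e^{-(\bfA_1+\dots+\bfA_n)}\bigr\|\le(1-\mu e^{-\theta})^n .
\]
To see why it holds, expand the exponential in products of the operators
$\theta\,\Id-\bfA_i$. A factor that occurs once in a product averages to a
\emph{scalar}, so its position is irrelevant. Every other factor has norm at
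most $\theta$. The resulting numerical series sums in closed form. Because the
inequality controls a norm rather than a trace, it involves no dimension and
needs no modification in a Hilbert space.

The link to the information gain needs no concentration at all. Since
$\gamma_{n,\tau}$ is a maximum over designs, it is at least the average over
random designs, and two moments of a Gram matrix bound this average from below.

\subsection{Related Work}

The proof of \citet{SVZ} divides the covariance operator into a head, a tail
and a cross term. These are treated, respectively, by the matrix Chernoff
inequality, a consequence of the non-commutative Khintchine inequality, and
Bernstein's inequality. A second decomposition, with Ostrowski's theorem and
Hoeffding's inequality, bounds the information gain of the sample from below.
We keep their outer plan: compare the sample covariance with its mean, relate
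the mean to the information gain, and reach the noise-free case through a small
artificial noise level. Both decompositions and all five tools are removed.

The shortest earlier route we know to the covariance comparison is to quote an
operator Bernstein inequality with intrinsic dimension
\citep{Minsker,TroppIntro}, as \citet{Rudi} and \citet{Bach} do for other
kernel problems. Estimates like our Lemma~\ref{lem:lower} are thus well known,
and our contribution is the proof. On that route the quoted inequality carries
the difficulty. Its proof, also in the streamlined form of \citet{MR}, combines
Lieb's concavity theorem, a modified exponential with finite trace, and a
finite-rank approximation. Other proofs of matrix concentration rely on the
Golden--Thompson inequality \citep{AW}, on exchangeable pairs with a mean value
trace inequality \citep{Mackey}, or on symmetrization with a matrix Khintchine
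inequality \citep{TroppElem}. The PAC-Bayesian bound of \citet{Oliveira}
depends on a fourth-moment ratio that can be as large as the dimension in our
setting. It then asks for quadratically many samples, too many for the
noise-free rate. These general results cover many problems that our one-sided
inequality does not.

The idea of exploiting a letter that occurs exactly once in a word comes from
the moment method for random graphs \citep{BS,AR}. \citet{LR} later reproved the
Alon--Roichman theorem with an operator Chernoff bound, and we travel in the
opposite direction. We are not aware of an earlier statement of the inequality
displayed above.

For noise-free data, \citet{PU} obtained closely related uniform-norm bounds for
least squares from random points, again through a spectral split and matrix
concentration. \citet{Kim} analyze random exploration through the fill
distance. Eigenvalue bounds on the information gain, of the kind used in
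Lemma~\ref{lem:gain}(a), go back to \citet{Seeger} and \citet{VKP}; see
\citet{Janz} for sharp rates under more general hypotheses.

\section{Problem Statement}

\subsection{Mercer Representation}

Let $\cX\subset\R^d$ be compact, let $k\not\equiv0$ be a continuous positive
semidefinite kernel on $\cX$, and let $\varrho$ be a finite Borel measure with
support $\cX$. In order to sample from $\varrho$ we normalize it to have mass
one, which only rescales the constants $C$ and $F$ below. By Mercer's theorem
\citep[Theorem 4.49]{SC},
\[
  k(x,x')=\sum_j\lambda_j\varphi_j(x)\varphi_j(x')\qquad(x,x'\in\cX),
\]
with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\{\varphi_j\}$ orthonormal in
$L_2(\varrho)$. The sum may be finite. The next two conditions are
Definition~2.2 and the standing Assumption~2.3 of \citet{SVZ}.

\begin{definition}\label{def:decay}
The kernel has polynomial eigendecay with parameter $\beta>1$ if there is a
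$C>0$ with $\lambda_j\le Cj^{-\beta}$ for every $j$.
\end{definition}

\begin{assumption}\label{ass:F}
There is an $F$ with $|\varphi_j(x)|\le F$ for every $j$ and every $x\in\cX$.
\end{assumption}

Orthonormality forces $F\ge1$. We work with the feature vectors
$\psi_x:=(\sqrt{\lambda_j}\varphi_j(x))_j\in\ell_2$, for which
\[
  \psi_x^\top\psi_{x'}=k(x,x'),\qquad
  \E_{x\sim\varrho}[\psi_x\psi_x^\top]=\bfLambda:=\operatorname{diag}(\lambda_j).
\]
For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the
semidefinite order. Continuity of $k$ makes $x\mapsto\psi_x$ continuous. Every
random operator below is consequently a norm-continuous function on the compact
set $\cX^n$, and its expectation exists as a Bochner integral.

\subsection{Posterior Variance and Information Gain}

Given $x_1,\dots,x_n\in\cX$, put $\bfPsi:=[\psi_{x_1},\dots,\psi_{x_n}]$ and
$K:=\bfPsi^\top\bfPsi=[k(x_i,x_l)]_{i,l=1}^n$. For noise variance $\tau\ge0$,
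the GP posterior variance is
\begin{equation}\label{eq:variance}
  \sigma_{n,\tau}^2(x)
  :=k(x,x)-\psi_x^\top\bfPsi(K+\tau I_n)^{-1}\bfPsi^\top\psi_x
  =\min_{a\in\R^n}\bigl\{\|\psi_x-\bfPsi a\|^2+\tau\|a\|^2\bigr\},
\end{equation}
with the pseudoinverse if $\tau=0$ and $K$ is singular. The second expression
shows that it is nondecreasing in $\tau$. For $\tau>0$, the maximal information
gain and the effective dimension are
\[
  \gamma_{n,\tau}:=\sup_{x_1,\dots,x_n\in\cX}\frac12\log\det(I_n+\tau^{-1}K),
  \qquad
  D_{n,\tau}:=\sum_j\frac{n\lambda_j}{n\lambda_j+\tau}.
\]

\section{The Posterior Variance of Random Exploration}

For $\delta\in(0,1)$ and $n\ge2$, define
\[
  \kappa:=\int_0^\infty\log(1+Cu^{-\beta})\,du,\qquad
  m_n:=\frac{n}{96F^2\log(n/\delta)},\qquad
  \tau_n:=n\Bigl(\frac{\kappa}{m_n}\Bigr)^{\beta}.
\]
The integral is finite because $\beta>1$.

\begin{theorem}\label{thm:main}
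Suppose that $k$ satisfies Assumption~\ref{ass:F} and has polynomial eigendecay
with parameter $\beta>1$. Draw $x_1,x_2,\dots$ independently from $\varrho$ and
fix $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold
simultaneously for all $n\ge2$ with $m_n\ge1$ and all $\tau\ge\tau_n$:
\begin{align}
  \sup_{x\in\cX}\sigma_{n,\tau}^2(x)
   &\le\frac{108F^2}{13}\cdot\frac{\tau\gamma_{n,\tau}}{n}
    \le5\kappa F^{2+2/\beta}\Bigl(\frac n\tau\Bigr)^{\frac1\beta-1},
    \label{eq:noisy}\\
  \sup_{x\in\cX}\sigma_{n,0}^2(x)
   &\le2F^2\kappa^\beta\Bigl(\frac{96F^2\log(n/\delta)}{n}\Bigr)^{\beta-1}.
    \label{eq:noisefree}
\end{align}
\end{theorem}

We have $m_n\to\infty$ and $\tau_n\to0$. For any fixed $\tau>0$, the conditions
therefore hold for all $n$ beyond some $\overline N(\delta,k,\varrho,\tau)$,
which gives Theorem~3.1 of \citet{SVZ}. The constant $108F^2/13$ is the one in
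their appendix. Their noise-free bound has the factor $\log^\beta(n/\delta)$
where \eqref{eq:noisefree} has $\log^{\beta-1}(n/\delta)$.

We now deduce the theorem from three lemmas, which are proved in
Appendix~\ref{app:lemmas}.

\begin{proof}
For $n\ge1$ and $\tau>0$, consider the regularized sample covariance operator
and its mean,
\[
  \hat{\bfZ}:=\sum_{i=1}^n\psi_{x_i}\psi_{x_i}^\top+\tau\,\Id,\qquad
  \bfZ:=n\bfLambda+\tau\,\Id .
\]
Multiplication by $\hat{\bfZ}$ verifies that
$\Id-\bfPsi(K+\tau I_n)^{-1}\bfPsi^\top=\tau\hat{\bfZ}^{-1}$. Hence, whenever
$\hat{\bfZ}\succeq\frac12\bfZ$, every $x\in\cX$ satisfies
\begin{equation}\label{eq:reduce}
  \sigma_{n,\tau}^2(x)=\tau\psi_x^\top\hat{\bfZ}^{-1}\psi_x
  \le2\tau\psi_x^\top\bfZ^{-1}\psi_x
  =2\tau\sum_j\frac{\lambda_j\varphi_j^2(x)}{n\lambda_j+\tau}
  \le\frac{2F^2\tau D_{n,\tau}}{n}.
\end{equation}
The first two lemmas show that this event is likely. The third compares
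$D_{n,\tau}$ with the quantities in the theorem.

\begin{lemma}\label{lem:words}
Let $\bfA_1,\dots,\bfA_n$ be independent, Bochner integrable, self-adjoint
random operators on a Hilbert space. If $0\preceq\bfA_i\preceq\theta\,\Id$ and
$\E\bfA_i=\mu\,\Id$ for all $i$, then
\[
  \bigl\|\E\,e^{-(\bfA_1+\dots+\bfA_n)}\bigr\|\le(1-\mu e^{-\theta})^n .
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
For every $n\ge1$ and $\tau>0$,
\[
  \Pr\bigl(\hat{\bfZ}\not\succeq\tfrac12\bfZ\bigr)
  \le2D_{n,\tau}\exp\Bigl(-\frac{n}{16(F^2D_{n,\tau}+1)}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:gain}
For every $n\ge1$ and $\tau>0$:
\begin{itemize}
  \item[(a)] $D_{n,\tau}\le\kappa(n/\tau)^{1/\beta}$ and
             $2\gamma_{n,\tau}\le\kappa(F^2n/\tau)^{1/\beta}$;
  \item[(b)] if $F^2D_{n,\tau}\le n/27$, then
             $D_{n,\tau}\le\frac{54}{13}\gamma_{n,\tau}$.
\end{itemize}
\end{lemma}

Let $n\ge2$ and $m_n\ge1$. By Lemma~\ref{lem:gain}(a), the definition of
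$\tau_n$, and $96\log2>27$,
\begin{equation}\label{eq:small}
  D_{n,\tau}\le m_n\le\frac{n}{27F^2}\qquad\text{for all }\tau\ge\tau_n .
\end{equation}
In particular $F^2D_{n,\tau_n}+1\le2F^2m_n=n/(48\log(n/\delta))$. By
Lemma~\ref{lem:lower}, the relation $\hat{\bfZ}\succeq\frac12\bfZ$ fails at
$\tau=\tau_n$ with probability at most $2m_n(\delta/n)^3\le\delta/n^2$. As
$\sum_{n\ge2}n^{-2}<1$, with probability at least $1-\delta$ it holds for all
such $n$ at once. It then holds for every $\tau\ge\tau_n$ as well, because
$\hat{\bfZ}-\frac12\bfZ$ increases with $\tau$.

On this event \eqref{eq:reduce} applies. Lemma~\ref{lem:gain}(b), whose
hypothesis follows from \eqref{eq:small}, gives the first inequality in
\eqref{eq:noisy}, and Lemma~\ref{lem:gain}(a) gives the second. Finally,
monotonicity in $\tau$ yields
\[
  \sigma_{n,0}^2(x)\le\sigma_{n,\tau_n}^2(x)\le\frac{2F^2\tau_nm_n}{n}
  =2F^2\kappa^\beta m_n^{1-\beta},
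\]
which is \eqref{eq:noisefree}.
\end{proof}

\begin{remark}
The logarithms in \eqref{eq:noisefree} and in $\tau_n$ cannot be removed in
general. Take $k(x,x')=\min(x,x')$ and the uniform measure on $[0,1]$, so that
$\beta=2$ and $F=\sqrt2$. The sample cuts $[0,1]$ into gaps, and the longest
has length $\Delta_n$ with $n\Delta_n/\log n\to1$ in probability \citep{Levy}.
The GP is Brownian motion, so at the midpoint of that gap
$\sigma_{n,\tau}^2\ge\sigma_{n,0}^2\ge\Delta_n/4$. For fixed $\delta$ this
matches \eqref{eq:noisefree}. It also shows that \eqref{eq:noisy} requires
$\tau$ to be at least of order $(\log n)^2/n$, which is the order of $\tau_n$.
Thus the estimate of $\overline N$ that \citet{SVZ} mention after their theorem,
which has no factor of $\log(1/\tau)$, must be read up to such factors.
\end{remark}

\section{Conclusion}

The variance bounds for random exploration require only a lower bound on the
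sample covariance operator. After normalization, this operator is a sum of
independent positive terms whose means are scalars. For such sums, the power
series of the exponential can take the place of matrix concentration theory.
Together with a two-moment estimate of the information gain, it gives the noisy
and noise-free guarantees from one event.

\appendix

\section{Proofs of the Lemmas}\label{app:lemmas}

Fix $n$ and $\tau>0$, and write
\[
  D:=D_{n,\tau},\qquad v_i:=\bfZ^{-1/2}\psi_{x_i},\qquad
  \bfW:=n\bfLambda\bfZ^{-1}=\Id-\tau\bfZ^{-1}.
\]
The operator $\bfW$ is diagonal with entries $n\lambda_j/(n\lambda_j+\tau)$.
The definitions and Assumption~\ref{ass:F} give
\begin{equation}\label{eq:facts}
  0\preceq\bfW\preceq\Id,\qquad \tr\bfW=D,\qquad
  \E[v_iv_i^\top]=\frac{\bfW}{n},\qquad \|v_i\|^2\le\frac{F^2D}{n}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:words}}

Set $\bfB_i:=\theta\,\Id-\bfA_i$. Then $\|\bfB_i\|\le\theta$ and
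$\E\bfB_i=(\theta-\mu)\Id$, with $\theta-\mu\ge0$. Consider a word
$\bfB_{i_1}\cdots\bfB_{i_p}$ in which the letter $\bfB_i$ occurs $p_i$ times.
The word is linear in each letter with $p_i=1$. By independence, integrating
out such a letter replaces it by the scalar $\theta-\mu$. Each remaining factor
has norm at most $\theta$, so
\[
  \bigl\|\E[\bfB_{i_1}\cdots\bfB_{i_p}]\bigr\|\le\prod_{i=1}^nc_{p_i},
  \qquad\text{where }c_1:=\theta-\mu\text{ and }c_q:=\theta^q\text{ for }q\ne1 .
\]
There are $p!/(p_1!\cdots p_n!)$ words with these multiplicities, and each has
coefficient $1/p!$ in the power series of $e^{\bfB_1+\dots+\bfB_n}$. The series
converges absolutely and uniformly, so we may take expectations term by term:
\[
  \bigl\|\E\,e^{\bfB_1+\dots+\bfB_n}\bigr\|
  \le\sum_{p_1,\dots,p_n\ge0}\ \prod_{i=1}^n\frac{c_{p_i}}{p_i!}
  =\Bigl(\sum_{q\ge0}\frac{c_q}{q!}\Bigr)^n=(e^\theta-\mu)^n .
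\]
Multiplying by $e^{-n\theta}$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $t:=n/(4(F^2D+1))$ and
\[
  \bfM:=\bfZ^{-1/2}\hat{\bfZ}\bfZ^{-1/2}=\sum_{i=1}^nv_iv_i^\top+\Id-\bfW .
\]
By \eqref{eq:facts}, the independent operators
$\bfA_i:=t\,(v_iv_i^\top+(\Id-\bfW)/n)$ satisfy
$0\preceq\bfA_i\preceq\frac14\Id$ and $\E\bfA_i=\frac tn\Id$. Their sum is
$t\bfM$. Since $e^{-1/4}\ge\frac34$, Lemma~\ref{lem:words} gives
$\|\E\,e^{-t\bfM}\|\le e^{-3t/4}$. The nonnegative random variable
\[
  Y:=\tr(\bfW e^{-t\bfM})=\sum_j\bfW_{jj}\,(e^{-t\bfM})_{jj}
\]
therefore has $\E Y\le De^{-3t/4}$.

Suppose that $\hat{\bfZ}\not\succeq\frac12\bfZ$, that is,
$\bfM\not\succeq\frac12\Id$. As $\bfM-\Id$ is compact and self-adjoint, $\bfM$
has a unit eigenvector $u$ with eigenvalue below $\frac12$. Thus
$e^{-t\bfM}\succeq e^{-t/2}uu^\top$. Moreover, $\bfM\succeq\Id-\bfW$ forces
$u^\top\bfW u\ge\frac12$. Together these give $Y\ge\frac12e^{-t/2}$. By Markov's
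inequality, this has probability at most $2De^{-t/4}$, which is the stated
bound.\qed

\subsection{Proof of Lemma~\ref{lem:gain}}

(a) For $s>0$, comparing the sum with an integral gives
\begin{equation}\label{eq:integral}
  \sum_j\log(1+s\lambda_j)\le\int_0^\infty\log(1+sCu^{-\beta})\,du
  =\kappa s^{1/\beta}.
\end{equation}
Since $y/(1+y)\le\log(1+y)$ for $y\ge0$, the choice $s=n/\tau$ bounds $D$. For
arbitrary points $x_1,\dots,x_n$, let $\bfPsi_J$ consist of the first $J$ rows
of $\bfPsi$. The determinant of a positive definite matrix is at most the
product of its diagonal entries, so
\[
  \det(I_n+\tau^{-1}\bfPsi_J^\top\bfPsi_J)
  =\det(I_J+\tau^{-1}\bfPsi_J\bfPsi_J^\top)
  \le\prod_{j\le J}\Bigl(1+\frac{F^2n\lambda_j}{\tau}\Bigr).
\]
As $J$ grows, $\bfPsi_J^\top\bfPsi_J\to K$. The bound on $\gamma_{n,\tau}$ now
follows from \eqref{eq:integral} with $s=F^2n/\tau$.

\medskip\noindent
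(b) The $n\times n$ Gram matrix
$G:=[v_i^\top v_l]_{i,l}=\bfPsi^\top\bfZ^{-1}\bfPsi$ satisfies
$0\preceq G\preceq\tau^{-1}K$. Applying $\log(1+y)\ge y-y^2/2$ to its
eigenvalues, we find for every sample that
\[
  2\gamma_{n,\tau}\ge\log\det(I_n+G)\ge\tr G-\tfrac12\tr(G^2).
\]
By \eqref{eq:facts} and independence, $\E\tr G=n\,\E\|v_1\|^2=D$ and
\[
  \E\tr(G^2)=n\,\E\|v_1\|^4+\frac{n(n-1)}{n^2}\tr(\bfW^2)
  \le\frac{F^2D}{n}\,D+D\le\frac{28}{27}D .
\]
Taking expectations gives
$2\gamma_{n,\tau}\ge D-\frac{14}{27}D=\frac{13}{27}D$.\qed

\end{document}
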